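# Learning multiplicative attribute graphs from a single sparse observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiplicative attribute graph, every node carries a hidden vector of independent attributes, and two nodes are joined with probability equal to a product of affinities, one for each attribute. We show that this model can be learned in polynomial time from one unlabeled graph. For binary attributes, we recover the number of attributes, their frequencies and all affinity matrices whenever the top eigenvalue of the model is at least $n^\delta$, for any fixed $\delta>0$. The matrices may all be different, there may be $n^{\Omega(1)}$ of them, and almost all nodes may be isolated. We recover the attribute vectors of almost all nodes when the typical degree is at least $n^\delta$, and of all nodes when the minimum degree is. In each of the three conditions, the exponent zero is the threshold. For a class of models with categorical or continuous attributes and unknown affinity functions, we estimate the edge probabilities with vanishing relative error.

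## 1. Introduction

Explaining a network by hidden features of its nodes is a basic task of unsupervised learning. A standard generative model for this purpose is the *multiplicative attribute graph* (MAG) of Kim and Leskovec (2012). Each attribute has its own affinity matrix, so one attribute can express homophily, another heterophily, and a third a core–periphery structure. Kronecker graphs (Leskovec et al., 2010) and multifractal networks (Palla, Lovász and Vicsek, 2010) are close relatives in which one matrix is repeated.

Kim and Leskovec (2011) formulated the problem of inferring the matrices and the attributes from an observed graph, and proposed a variational heuristic. To our knowledge, it has remained open whether any efficient algorithm provably solves it. In the usual scaling there are $\Theta(\log n)$ attributes. The number of node types is then polynomial in $n$, and may exceed $n$. Edge probabilities vary by polynomial factors. Since the number of parameters grows, no fixed list of subgraph densities determines them.

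We solve the problem for undirected graphs with binary attributes, at every polynomial degree. The method uses only paths of constant length. The expected number of such paths between two nodes is a product over the attributes, so its logarithm is a sum, which can be separated into its terms. The main technical step is to show that the observed counts are close to their expectations down to the threshold.

Section 2 gives the algorithm and the upper and lower bounds for binary attributes. Section 3 treats general attributes, and Section 4 compares the results with earlier work. The concentration of path counts is established in Section 5, and the theorems are proved in Sections 6–8.

### 1.1 Problem setup

Let $(\Omega_i,\mu_i)$, $i=1,\dots,k$, be probability spaces, and let $\mu=\bigotimes_i\mu_i$. The nodes $u\in[n]$ receive independent *types* $X_u\sim\mu$. Given the types, each edge $uv$ is present independently with probability $p(X_u,X_v)$, where

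$$p(x,y)=\rho\prod_{i=1}^k\Theta_i(x_i,y_i)\le 1$$

and the functions $\Theta_i$ are positive and symmetric. All these objects may depend on $n$. The learner sees the graph and knows only two fixed constants, $B\ge2$ and $\delta\in(0,1)$.

**Assumption 1.** The numbers $a_i=\sup|\log\Theta_i|$ satisfy $a_i\le B$ and $\sum_i a_i\le B\log n$.

Thus each attribute changes an edge probability by a bounded factor, and all of them together by a polynomial factor.

When $\Omega_i=\{-1,1\}$, we may absorb constants into $\rho$ and write

$$\Theta_i(s,t)=\exp\big(h_i(s+t)+J_ist\big).$$

**Assumption 2 (with exponent $c$).** The attributes are binary, $\mu_i(\pm1)\ge1/B$, and $|J_i|\ge n^{-c}$ for all $i$.

Some condition on $J_i$ is needed. If two attributes have the same parameters and $J_i=0$, exchanging their values at a node changes no edge probability. Together, the assumptions give $k\le Bn^c\log n$.

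Permuting the attributes, or exchanging the names of the two values of an attribute, does not change the law of the graph. Recovery always means recovery up to one such global symmetry.

### 1.2 Three measures of sparsity

Let $d(x)=n\int p(x,y)\,d\mu(y)$, which is the expected degree of type $x$ up to a factor $1-1/n$. We use three quantities:

- The *top eigenvalue* $\Lambda$ is the norm of the integral operator with kernel $np$ on $L^2(\mu)$.
- The *typical degree* is $D=\exp\int\log d\,d\mu$.
- The *minimum degree* is $d_{\min}=\inf\{t:\mu(d\le t)\ge1/n\}$.

The first is the criticality parameter of Bollobás, Janson and Riordan (2007). We have $\Lambda\ge\int d\,d\mu\ge D$. Also $d_{\min}\le Dn^{o(1)}$, because $\log d(X_u)$ has variance $O(\log n)$. The gaps can be polynomial. In particular, $\Lambda$ can be large while almost every node is isolated.

## 2. Binary attributes

The algorithm has a switch $\theta\in\{0,1\}$, which determines whether paths are weighted by inverse degrees. It uses a large even constant $\ell$ and small constants $b,c>0$, all depending only on $B$ and $\delta$. Set

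$$m=\lfloor n^{1-\delta/4}\rfloor,\qquad A=\lfloor n^{b/2}\rfloor,\qquad q=n^{(\ell+2)c}.$$

A *stack* consists of disjoint sets $V_*,V_0,V_1,\dots,V_\ell$ of $m$ nodes each, chosen without looking at the graph. If $\theta=0$, put $\hat w(v)=1$. If $\theta=1$, count the neighbors of $v$ in $V_*$. Let $\hat w(v)$ be the reciprocal of this count if the count is at least $n^{\delta/5}$, and zero otherwise.

For $g\in\{\ell,\ell+1\}$ and nodes $u,v$ outside $V_*\cup V_1\cup\dots\cup V_\ell$, define

$$Z_g(u,v)=\sum\ \prod_{j=1}^{g-1}\hat w(v_j).$$

The sum is over the paths $u,v_1,\dots,v_{g-1},v$ of the graph with $v_j\in V_j$. We allow $u=v$.

> **Algorithm 1.**
>
> 1. Take three banks of $\lceil\log n\rceil$ stacks, all disjoint. For each pair $u,v$, choose a bank that contains neither node. Let $L_g(u,v)$ be the logarithm of the median of $Z_g(u,v)$ over that bank.
> 2. Take $A$ disjoint stacks. From each, draw an *anchor* $u\in V_0$ with probability proportional to $\hat w(u)Z_\ell(u,u)$.
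> 3. Symmetrize the $A\times A$ matrix of values $L_\ell$ on the anchors, center its rows and columns, and divide by $A$. Keep the unit eigenvectors whose eigenvalues exceed $q^{-2}$ in absolute value. Let $z_a$ be $\sqrt A$ times the vector of their entries at anchor $a$.
> 4. Draw a standard Gaussian vector $\zeta$ and form
> $$T_3=\frac1A\sum_a\langle\zeta,z_a\rangle z_az_a^\top,\qquad T_4=\frac1A\sum_a\langle\zeta,z_a\rangle^2z_az_a^\top-\|\zeta\|^2I-2\zeta\zeta^\top.$$
> For each eigenvector $o_i$ of $T_3^2-T_4$, give anchor $a$ the attribute $\operatorname{sign}\langle o_i,z_a\rangle$.
> 5. Regress $L_\ell$ and $L_{\ell+1}$ on these attributes. Read off the parameters and the types of the other nodes as described in Section 6.

If a step is undefined, for example because all counts vanish, the algorithm makes an arbitrary choice. Path counts are computed by matrix products, so the running time is polynomial.

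### 2.1 Learning the parameters

**Theorem 1.** For every $B$ and $\delta$ there is $c>0$ such that the following holds for large $n$. Suppose that Assumptions 1 and 2 hold and that $\Lambda\ge n^\delta$. With probability at least $1-n^{-c}$, Algorithm 1 with $\theta=0$ returns $k$ and estimates satisfying

$$|\log\hat\rho-\log\rho|+\sum_{i=1}^k\Big(|\hat h_i-h_i|+|\hat J_i-J_i|+|\hat\mu_i(1)-\mu_i(1)|\Big)\le n^{-c}.$$

No separation between the parameters of different attributes is required. The frequencies $\mu_i$ refer to the whole population, even when the non-isolated nodes form a small and heavily biased sample of it.

### 2.2 Learning the attributes

**Theorem 2.** For every $B$ and $\delta$ there is $c>0$ such that the following holds for large $n$. Suppose that Assumptions 1 and 2 hold and that $D\ge n^\delta$. With probability at least $1-n^{-c}$, Algorithm 1 with $\theta=1$ satisfies the conclusion of Theorem 1 and returns the exact type of all but $n^{1-c}$ nodes. If also $d_{\min}\ge n^\delta$, it returns the exact type of every node.

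Both theorems are proved in Section 6. The next result shows that none of the three exponents can be made negative.

**Theorem 3.**

(a) Let the attributes be binary and uniform, with $h_i=0$, $k\le(\delta/2)\log n$ and $\Lambda=n^{-\delta}$. For any values of the $J_i$, the graph is within total variation distance $o(1)$ of the Erdős–Rényi graph $G(n,\Lambda/n)$.

(b) Under Assumptions 1 and 2, if $D\le n^{-\delta}$, every estimator gets at least $n/(4B)$ types wrong, with probability $1-o(1)$.

(c) Under Assumptions 1 and 2, if $d_{\min}\le n^{-\delta}$, every estimator gets some type wrong, with probability $1-o(1)$.

Parts (b) and (c) hold even if the parameters are known.

## 3. General attributes

For general spaces $\Omega_i$ the attributes need not be identifiable, so we aim for the edge probabilities. Let $r_i(s)=\int\Theta_i(s,t)\,d\mu_i(t)$ and $\bar r_i=\int r_i\,d\mu_i$. Suppose that the normalized affinity has a pointwise eigenfunction expansion

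$$\frac{\bar r_i\,\Theta_i(s,t)}{r_i(s)r_i(t)}=1+\sum_j\sigma_{ij}\chi_{ij}(s)\chi_{ij}(t).$$

Here $\sigma_{ij}\ne0$, and the $\chi_{ij}$ are centered and orthonormal under the measure $(r_i/\bar r_i)\mu_i$. Define its fractional powers by

$$H_i^{[z]}(s,t)=1+\sum_j\sigma_{ij}|\sigma_{ij}|^{z-1}\chi_{ij}(s)\chi_{ij}(t).$$

**Assumption 3.** We have $k\le B\log n$. For each $i$, $\sum_j|\sigma_{ij}|^{1/2}\|\chi_{ij}\|_\infty^2\le B$, and $H_i^{[z]}\ge1/B$ for all real $z\ge1$.

With a suitable $B$, this covers any combination of the following factors:

- binary attributes with frequencies bounded below, with no condition on $J_i$;
- uniform categorical attributes with boundedly many values, whose affinity depends only on agreement;
- uniform positions on a circle, with a wrapped Gaussian affinity of width bounded below;
- any factor for which the sum in Assumption 3 is at most $1/2$.

In the first two cases $H_i^{[z]}$ lies between $H_i^{[1]}$ and $1$. In the third it is a wider wrapped Gaussian.

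**Theorem 4.** For every $B$ and $\delta$ there are $c>0$ and a polynomial-time algorithm with the following guarantee for large $n$. Suppose that Assumptions 1 and 3 hold and that $D\ge n^\delta$. With probability at least $1-n^{-c}$,

$$|\log\hat p_{uv}-\log p(X_u,X_v)|\le n^{-c}$$

for all $u,v$ outside a set of at most $n^{1-c}$ nodes. If also $d_{\min}\ge n^\delta$, the bound holds for all pairs.

The algorithm is not told $k$, the spaces $\Omega_i$, or the form of the affinities. It is described in Section 8.

## 4. Discussion

**Previous work.** For Kronecker graphs, Leskovec et al. (2010) use approximate likelihood and Gleich and Owen (2012) match moments. Benson, Riquelme and Schmit (2014) match moments for multifractal networks. These methods fit one matrix of constant size. Liao et al. (2023) analyze a dense Kronecker model whose initiator entries differ by $O(n^{-1/2})$. Their inference step assumes that few nodes are permuted. The quantities $D$ and $d_{\min}$ correspond to the giant-component and connectivity conditions for Kronecker graphs (Mahdian and Xu, 2011; Radcliffe and Young, 2015). The latter paper also follows the types along a random walk.

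General methods for latent variable graphs do not give these results. Consider uniform attributes with $h_i=0$, a fixed $J_i=J$ and $k=\Theta(\log n)$. The normalized eigenvalues are $(\tanh J)^{|S|}$, $S\subseteq[k]$, and almost all of their squared mass lies at size $n^{-\Omega(1)}$. For small $\delta$ this is below the noise level, so singular value thresholding (Chatterjee, 2015) discards it. The bounds of Ma, Ma and Yuan (2020) for inner-product models carry factors exponential in the range of the log-odds, which here are powers of $n$.

Our ingredients have precedents. Path counts were used for block models by Massoulié (2014) and Mossel, Neeman and Sly (2018), and for sparse graphons by Borgs et al. (2017) and Abbe, Li and Sly (2020). Factoring the logarithm of a random-walk matrix underlies common node embeddings (Qiu et al., 2018). Step 4 is a variant of independent component analysis by randomly contracted cumulants (Hsu and Kakade, 2013). Section 8 uses length-squared sampling (Frieze, Kannan and Vempala, 2004) and empirical integral operators (Rosasco, Belkin and De Vito, 2010).

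**Tightness of the conditions.** The thresholds for $D$ and $d_{\min}$ are sharp in the exponent for every model satisfying Assumptions 1 and 2. The threshold for $\Lambda$ is sharp over the class, and particular models may remain learnable below it. We have not optimized $c$. Directed graphs and degrees of order $n^{o(1)}$ are not covered.

## 5. Path counts and product Markov chains

In this section the spaces $\Omega_i$ are arbitrary and Assumption 1 holds. We assume that either $\theta=0$ and $\Lambda\ge n^\delta$, or $\theta=1$ and $D\ge n^\delta$. In both cases $\sup p\ge1/n$, so $p\ge n^{-1-2B}$ everywhere.

Constants $C$ depend only on $B$ and $\delta$, and not on $\ell$. We take $\ell$ large and then $n$ large. The letters $b$ and $\eta$ denote numbers of the form $1/(C\ell^2)$ and $Ce^{-\ell/C}$, which may change from line to line. Algorithm 1 uses the final value of $b$, chosen at most $\delta/4$ so that its stacks fit into $[n]$. All densities are with respect to $\mu$ or its powers.

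Call a function of several types *additive* if it is a constant plus $\sum_if_i$, where $f_i$ depends only on the $i$th attributes and $|f_i|\le Ca_i$. Let $F$ be a sum of $O(\ell)$ additive functions. Since $\sum_ia_i^2\le B^2\log n$, Hoeffding's inequality gives

$$\mathbb P\big(|F-\mathbb EF|>(\delta/20)\log n\big)\le n^{-b}\tag{1}$$

under any law that makes the different attributes independent.

### 5.1 The type chain

Put $d_m=(m/n)d$, $w=d_m^{-\theta}$ and $w_i=r_i^{-\theta}$. The positive kernel $\Theta_i(s,t)w_i(t)$ has a top eigenvalue $\lambda_i$ with a positive eigenfunction $\varphi_i$. The transition density

$$P_i(s,t)=\frac{\Theta_i(s,t)w_i(t)\varphi_i(t)}{\lambda_i\varphi_i(s)}$$

is reversible, with stationary density $\pi_i\propto w_i\varphi_i^2$. Let $P$, $\pi$ and $\varphi$ be the products over $i$, and let $Y_0,Y_1,\dots$ denote the chain with transition density $P$. For $\theta=1$ we have $\varphi_i=r_i$ and $\lambda_i=1$, so $P(x,y)=np(x,y)/d(x)$ and $\pi\propto d$.

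The eigenvalue equation shows that $\log\varphi_i$ has oscillation at most $2a_i$. Hence $P_i$, its powers and $\pi_i$ all lie between $e^{-Ca_i}$ and $e^{Ca_i}$. Since $P_i\ge1/C$, each step contracts the oscillation of a function by a factor $1-1/C$. Therefore

$$\left|\log\frac{P_i^g(s,t)}{\pi_i(t)}\right|\le Ca_ie^{-g/C}\qquad(g\ge1).\tag{2}$$

Write $H_g(x,y)=P^g(x,y)/\pi(y)$. Let $Z_g^\circ$ be the path count with $\hat w(v)$ replaced by $w(X_v)$. Given endpoint types $y_0=x$ and $y_g=y$, its mean is

$$N_g(x,y)=m^{g-1}\int\prod_{j=1}^gp(y_{j-1},y_j)\prod_{j=1}^{g-1}w(y_j)\,d\mu(y_j)=c_g\,\varphi(x)\varphi(y)H_g(x,y).\tag{3}$$

Here $c_g$ does not depend on $x$ or $y$. For $\theta=1$ it does not depend on $g$ either. Note that $N_1=p$.

Define the *gain* of a step by

$$\gamma(x,y)=\frac{m\,p(x,y)}{P(x,y)}.$$

It equals $(m\Lambda/n)\varphi(x)/\varphi(y)$ for $\theta=0$, and $d_m(x)$ for $\theta=1$. A type $x$ is *good* if the chain started at $x$ satisfies

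$$\mathbb E_x\log\gamma(Y_{j-1},Y_j)\ge(\delta/2)\log n\qquad(1\le j\le\ell+1).$$

### 5.2 Concentration of path counts

**Lemma 5.** Let $g\in\{\ell,\ell+1\}$, and condition on $X_u=x$ and $X_v=y$. Then $\mathbb E|Z_g(u,v)/N_g(x,y)-1|$ is at most $3$, and it is at most $n^{-b}$ if $x$ and $y$ are good. The same bounds hold when the ratio is multiplied by $\hat w(u)/w(x)$.

**Proof.** Suppose first that $x$ and $y$ are good. Normalizing the integrand in (3) gives the density

$$Q(y_1,\dots,y_{g-1})=\frac{\prod_jP(y_{j-1},y_j)}{P^g(x,y)}$$

of the bridge from $x$ to $y$. Under $Q$, the different attributes are independent. For nonempty $I\subseteq\{1,\dots,g-1\}$, let $\bar I=I\cup\{0,g\}$, let $Q_I$ be the marginal density of $(y_j)_{j\in I}$, and put

$$R_I=\frac{m^{|I|}}{Q_I}\prod_{j:\ j-1,\,j\in\bar I}p(y_{j-1},y_j).$$

*Step 1: we show that $\mathbb E_Q\log R_I\ge(\delta/4)\log n$.*

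Among consecutive elements $s<t$ of $\bar I$ such that $[s,t]$ meets $[g/3,2g/3]$, choose a pair with the largest difference. Then $t-s\ge g/(3|I|+3)$. For $j\in I$, let $j^*$ be its predecessor in $\bar I$ if $j\le s$, and its successor if $j\ge t$. The Markov property and reversibility give

$$Q_I=\frac{H_{t-s}(y_s,y_t)}{H_g(x,y)}\prod_{j\in I}P^{|j-j^*|}(y_{j^*},y_j).$$

Hence $\log R_I=\sum_{j\in I}F_j+F_*$, where

$$F_j=\log m-\log P^{|j-j^*|}(y_{j^*},y_j)+\mathbf 1_{\{|j-j^*|=1\}}\log p(y_{j^*},y_j),$$

$$F_*=\log H_g(x,y)-\log H_{t-s}(y_s,y_t)+\mathbf 1_{\{t-s=1\}}\log p(y_s,y_t).$$

Take $j\le s$, and consider first the unconditioned chain started at $x$. Nonnegativity of relative entropy gives

$$\mathbb E_x\log P^{j-j^*}(Y_{j^*},Y_j)\le\mathbb E_x\log P(Y_{j-1},Y_j).$$

Since $p\le1$, it follows that $\mathbb E_xF_j\ge\mathbb E_x\log\gamma(Y_{j-1},Y_j)\ge(\delta/2)\log n$.

Now compare this chain with the bridge. For attribute $i$, the likelihood ratio up to time $j\le2g/3$ is

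$$P_i^{g-j}(Y_{j,i},y_i)/P_i^g(x_i,y_i)=1+O(\eta),$$

by (2). As $F_j$ is additive, its mean changes by at most $\eta\log n$. Thus $\mathbb E_QF_j\ge(\delta/3)\log n$. The case $j\ge t$ follows by reversing time.

We always have $|F_*|\le C\log n$. This proves the claim when $|I|\ge3(C+1)/\delta$. For smaller $I$, the difference $t-s$ is at least a fixed fraction of $g$. Then (2) gives $|F_*|\le(\delta/12)\log n$ for large $\ell$, and the claim follows again.

*Step 2: truncation and second moment.*

Let $\mathcal T$ be the set of type sequences with $R_I\ge n^{\delta/5}$ for every nonempty $I$. If $\theta=1$, also require $d_m(y_j)\ge n^{\delta/4}$ for every $j$. In that case, comparison with the chain started at the nearer endpoint gives $\mathbb E_Q\log d_m(Y_j)\ge(\delta/3)\log n$. By (1) and a union bound, $Q(\mathcal T)\ge1-n^{-b}$.

Let $Z^{\mathcal T}$ be the part of $Z_g^\circ$ contributed by paths whose types lie in $\mathcal T$. Its mean is $Q(\mathcal T)N_g$. Each such path contributes

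$$\frac{Q(y_1,\dots,y_{g-1})}{m^{g-1}\prod_jp(y_{j-1},y_j)}$$

to $Z^{\mathcal T}/N_g$. At most $m^{2(g-1)-|I|}$ ordered pairs of possible paths use the same node in exactly the layers $I$. Their common edges are those appearing in $R_I$. Integrating over the types, their contribution to $\mathbb E(Z^{\mathcal T}/N_g)^2$ is at most

$$\mathbb E_Q[\mathbf 1_{\mathcal T}/R_I]\le n^{-\delta/5}.$$

Pairs with no common inner node contribute at most $Q(\mathcal T)^2$. The variance of $Z^{\mathcal T}/N_g$ is therefore at most $2^gn^{-\delta/5}$, and

$$\mathbb E|Z^{\mathcal T}-N_g|+\mathbb E(Z_g^\circ-Z^{\mathcal T})\le n^{-b}N_g.$$

This proves the lemma for $\theta=0$, where the bound for arbitrary endpoints follows from $\mathbb EZ_g^\circ=N_g$.

*Step 3: estimated weights.*

Let $\theta=1$. Given its type, the number of neighbors of a node in $V_*$ is binomial with mean $d_m$. By Bernstein's inequality, all these numbers are within $n^{-\delta/20}\max(d_m,n^{\delta/5})$ of their means, except with superpolynomially small probability. On this event, $\hat w\le(1+n^{-b})w$ everywhere, and $\hat w\ge(1-n^{-b})w$ wherever $d_m\ge n^{\delta/4}$. The latter includes all good types. Consequently

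$$(1-n^{-b})Z^{\mathcal T}\le Z_g\le(1+n^{-b})Z_g^\circ,$$

and the upper bound holds for arbitrary endpoints. The exceptional event is negligible because the ratios in the lemma are at most $n^{C\ell}$. ∎

### 5.3 Good types and anchors

The next lemma uses only Assumption 1.

**Lemma 6.** There is $\varepsilon_0=\varepsilon_0(B,\delta)>0$ such that, for large $n$ and all $t$,

$$\mu(d\le t)\ge n^{-1-\varepsilon_0}\quad\text{implies}\quad\mu(d\le tn^{\delta/20})\ge n^{-1+\varepsilon_0}.$$

**Proof.** Draw a type from $\mu$ conditioned on $d\le t$. Resample each attribute from $\mu_i$, independently with probability $\omega=\delta/(80B)$, and call the resulting law $\mu'$. Convexity and Shearer's inequality for relative entropy give

$$\mathrm{KL}(\mu'\|\mu)\le(1-\omega)(1+\varepsilon_0)\log n.$$

The increase of $\log d$ is at most twice the sum of $a_i$ over the resampled attributes. This bound has mean at most $(\delta/40)\log n$ and variance $O(\log n)$. So $F=\{d\le tn^{\delta/20}\}$ satisfies $\mu'(F)=1-o(1)$. Finally,

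$$\mu'(F)\log(1/\mu(F))\le\mathrm{KL}(\mu'\|\mu)+\log2.$$

Taking $\varepsilon_0=\omega/3$ proves the lemma. ∎

**Lemma 7.** Let $\nu$ be the product law with density proportional to $P^\ell(x,x)$.

(a) With probability at least $1-1/n$, we have $|L_g(u,v)-\log N_g(X_u,X_v)|\le n^{-b}$ for both values of $g$ and all nodes $u,v$ with good types.

(b) The anchor types are independent, and each has a law within $n^{-b}$ of $\nu$ in total variation. Moreover, $\nu(\text{good})\ge1-n^{-b}$.

(c) If $\theta=1$, then $\mu(\text{good})\ge1-n^{-b}$. If also $d_{\min}\ge n^\delta$, all nodes have good types with probability at least $1-n^{-\varepsilon_0}$.

**Proof.** (a) Given the two endpoint types, the counts in different stacks are independent. By Lemma 5, each has relative error above $n^{-b/2}$ with probability at most $n^{-b/2}$. Their median therefore fails with superpolynomially small probability. Take a union bound over pairs.

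(b) For the stationary chain, $\mathbb E\log\gamma(Y_0,Y_1)$ equals $\log(m\Lambda/n)$ if $\theta=0$. If $\theta=1$, it is at least $\log(mD/n)$, because $\pi\propto d$. In both cases it is at least $0.7\,\delta\log n$. Nonnegativity of mutual information and $p\le1$ also give

$$\mathbb E_\pi\log(m/\pi)\ge\mathbb E\log\gamma(Y_0,Y_1).$$

By (2), $|\log(\nu_i/\pi_i)|\le\eta a_i$. Replacing $\pi$ by $\nu$, both as the initial law and in $\log(m/\pi)$, therefore changes these means by at most $\eta\log n$. The same holds for the mean gain at every later step. By (1), the set

$$G=\{x:\ x\text{ is good and }\nu(x)\le mn^{-\delta/2}\}$$

has $\nu(G)\ge1-n^{-b}$.

By (3), $w(x)N_\ell(x,x)$ is proportional to $\nu(x)$. Rescale the sampling weights by a deterministic constant, so that this quantity becomes $\nu(x)/m$, and call the rescaled weights $\omega_u$. Put $\omega'_u=\mathbf 1_G(X_u)\nu(X_u)/m$. Lemma 5 gives

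$$\mathbb E\sum_{u\in V_0}|\omega_u-\omega'_u|\le n^{-b}.$$

The sum $\sum_u\omega'_u$ has mean $\nu(G)$ and variance at most $n^{-\delta/2}$. Hence $\mathbb E|\sum_u\omega_u-1|\le n^{-b}$.

For any set $F$, the probability that the anchor type lies in $F$ differs from $\mathbb E\sum_u\omega_u\mathbf 1_F(X_u)$ by at most $\mathbb E|\sum_u\omega_u-1|$. It is therefore within $n^{-b}$ of $\nu(F)$. Independence holds because the stacks are disjoint.

(c) Since $\pi\propto d$, any law $\mu'$ satisfies

$$\mathrm{KL}(\mu'\|\pi)=\mathrm{KL}(\mu'\|\mu)-\mathbb E_{\mu'}\log d+\text{const}.$$

The data processing inequality $\mathrm{KL}(\mu P^j\|\pi)\le\mathrm{KL}(\mu\|\pi)$ thus gives $\mathbb E_{\mu P^j}\log d\ge\log D$. The first claim follows by applying (1) to the additive functions $x\mapsto\mathbb E_x\log d_m(Y_j)$.

Suppose that $d_{\min}\ge n^\delta$. By Lemma 6, the set $F=\{d\le n^{0.9\delta}\}$ has $\mu(F)<n^{-1-\varepsilon_0}$. So with probability at least $1-n^{-\varepsilon_0}$, no node has its type in $F$.

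From any $x\notin F$, the chain enters $F$ in one step with probability at most $n\mu(F)/d(x)=o(1)$. Hence $d(Y_j)>n^{0.9\delta}$ with probability $1-o(1)$ for each $j\le\ell$. By (1), $\mathbb E_x\log d(Y_j)\ge0.85\,\delta\log n$. Thus every $x\notin F$ is good. ∎

## 6. Proofs of Theorems 1 and 2

Fix $\ell$ and $b$ as in Section 5. By Lemma 7, at a cost of $O(n^{-b/2})$ in probability, we may assume that the anchor types are an i.i.d. sample from $\nu$, that they are all good, and that Lemma 7(a) holds.

Let $W_i$ be the $2\times2$ diagonal matrix with entries $\mu_i(s)w_i(s)$, and put $M_{g,i}=(\Theta_iW_i)^{g-1}\Theta_i$. Then

$$N_g(x,y)=\rho\,(m\rho)^{(1-\theta)(g-1)}\prod_iM_{g,i}(x_i,y_i).\tag{4}$$

Each $M_{g,i}$ is positive and symmetric, so we can write

$$\log N_g(x,y)=\alpha_g+\sum_i\beta_{g,i}(x_i+y_i)+\sum_iK_{g,i}\,x_iy_i.\tag{5}$$

The entries of $M_{g,i}$ lie between positive constants depending on $B$ and $\ell$. Moreover,

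$$M_{g,i}(1,-1)^2\big(e^{4K_{g,i}}-1\big)=\det M_{g,i}=(2\sinh2J_i)^g(\det W_i)^{g-1}.$$

Thus $|K_{g,i}|$ is of order $|J_i|^g$. For large $n$ we get $k\le q$ and $|K_{g,i}|\ge1/q$ for $g\in\{\ell,\ell+1\}$.

Put $\varepsilon=A^{-1/3}$. We write $O^*(t)$ for a quantity of norm at most $q^{C_0}t$, where $C_0$ is an absolute constant. We choose $c$ so small that every $O^*(\varepsilon)$ term below is at most $q^{-7}$.

**Step 1: the embedding.** Let $\xi_a$ be the type of anchor $a$, with each coordinate centered and scaled to variance one under $\nu$. Both values of each attribute have $\nu$-probability at least $1/C$. Hence $1/C\le|\xi_{a,i}|\le C$ and $\operatorname{sign}\xi_{a,i}=X_{a,i}$. By Hoeffding's inequality, with probability at least $1-1/n$, all empirical moments of order at most four are within $\varepsilon$ of their expectations.

Let $\Xi$ be the matrix with rows $\xi_a-\bar\xi$, where $\bar\xi$ is the sample mean. Then $\hat\Sigma=\Xi^\top\Xi/A=I+O^*(\varepsilon)$. Centering removes the first two terms of (5). So the matrix in line 3 of the algorithm is

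$$\frac1A\,\Xi\operatorname{diag}\big(K_{\ell,i}\operatorname{Var}_\nu(x_i)\big)\,\Xi^\top$$

plus an error of operator norm at most $n^{-b}$. The displayed matrix has exactly $k$ nonzero eigenvalues, each at least $1/(Cq)$ in absolute value. The algorithm therefore keeps exactly $k$ eigenvectors. By the Davis–Kahan theorem, there is an orthogonal matrix $U$ such that, for every anchor,

$$z_a=U\hat\Sigma^{-1/2}(\xi_a-\bar\xi)+O^*(\sqrt A\,n^{-b})=U\xi_a+O^*(\varepsilon).$$

**Step 2: separating the attributes.** Let $\kappa_i=\mathbb E\xi_{a,i}^3$. A standardized two-valued variable satisfies $\xi^2=1+\kappa\xi$, so its fourth cumulant is $\kappa^2-2$. Put $\zeta'=U^\top\zeta$, which is standard Gaussian. With probability $1-O(1/q)$, we have $\|\zeta\|\le q$ and $|\zeta'_i\pm\zeta'_j|\ge q^{-3}$ for all $i\ne j$. Independence of the attributes gives

$$T_3=U\operatorname{diag}(\kappa_i\zeta_i')U^\top+O^*(\varepsilon),\qquad T_4=U\operatorname{diag}\big((\kappa_i^2-2)\zeta_i'^2\big)U^\top+O^*(\varepsilon).$$

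The unknown skewnesses cancel in the combination

$$T_3^2-T_4=2U\operatorname{diag}(\zeta_i'^2)U^\top+O^*(\varepsilon).$$

The eigenvalue gaps of the main term are at least $q^{-6}$. Up to order and signs, the eigenvectors $o_i$ are thus the columns of $U$, with error $O^*(\varepsilon)$. Hence $\langle o_i,z_a\rangle=\pm\xi_{a,i}+O^*(\varepsilon)$, with a sign that does not depend on $a$. Line 4 recovers all anchor types exactly, up to a global symmetry, which we now fix.

**Step 3: the other nodes.** Let $S$ be the matrix with rows $(1,X_a)$. For a linear function $t_0+\sum_it_ix_i$, the second moment under $\nu$ is

$$\Big(t_0+\sum_it_i\mathbb E_\nu x_i\Big)^2+\sum_it_i^2\operatorname{Var}_\nu(x_i)\ge\frac{\|t\|^2}{Ck}.$$

So the least eigenvalue of $S^\top S/A$ is at least $1/(Ck)$. Multiplying the anchor matrix $L_g$ on both sides by the pseudoinverse of $S$ gives all coefficients in (5), with error $O^*(n^{-b})$.

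For a node $u$ with a good type, regress the vector $(L_\ell(u,a))_a$ on $S$. The coefficient of attribute $i$ is $\beta_{\ell,i}+K_{\ell,i}X_{u,i}+O^*(n^{-b})$. This determines $X_{u,i}$. The claims about types in Theorem 2 follow from Lemma 7(c) and Markov's inequality.

**Step 4: the parameters.** The matrix

$$\tilde M_g(s,t)=\exp\big(\beta_{g,i}(s+t)+K_{g,i}st\big)$$

is a positive multiple of $M_{g,i}$. Up to positive scalars, we compute in turn

$$E=\tilde M_{\ell+1}\tilde M_\ell^{-1}\propto\Theta_iW_i,\qquad (E^{\ell-1})^{-1}\tilde M_\ell\propto\Theta_i,\qquad \Theta_i^{-1}E\propto W_i.$$

The scalars lie between positive constants. Each inverted matrix has bounded entries and a determinant of absolute value $\Omega(1/q)$. The errors therefore remain $O^*(n^{-b})$.

Ratios of the entries of $\Theta_i$ give $h_i$ and $J_i$. If $\theta=0$, normalizing the diagonal of $W_i$ gives $\mu_i$. If $\theta=1$, then $W_i\Theta_i\mu_i=\mu_i$, so $\mu_i$ is the normalized Perron vector of $W_i\Theta_i$. These operations are Lipschitz, because the entries involved are bounded above and away from zero.

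We can now compute each $M_{\ell,i}$ itself. Equation (4) at any pair of anchors then determines $\log\rho$, whose coefficient is $1+(1-\theta)(\ell-1)\ge1$. The sum of all errors is $O^*(n^{-b})\le n^{-c}$. For small $c$, the total failure probability is also at most $n^{-c}$. ∎

## 7. Proof of Theorem 3

**Part (a).** Put $p_0=\Lambda/n$. Then $p=p_0(1+W)$, where

$$W(x,y)=\prod_i(1+x_iy_i\tanh J_i)-1.$$

We have $|W|\le2^k$ and $\int W(x,y)\,d\mu(y)=0$. With $X'$ an independent copy of the types, the $\chi^2$ divergence from $G(n,p_0)$ satisfies

$$1+\chi^2=\mathbb E\prod_{u<v}\Big(1+\frac{p_0}{1-p_0}W(X_u,X_v)W(X_u',X_v')\Big).$$

Expand the product over edge sets. An edge set with a vertex of degree one contributes zero. Any other nonempty edge set has $v\ge3$ vertices and $j\ge v$ edges. It contributes at most $(t/n)^j$, where $t=2\Lambda4^k\to0$. There are at most $(en/v)^v(ev/2)^j$ such sets. Therefore

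$$\chi^2\le\sum_{v=3}^n\Big(\frac{en}{v}\Big)^v\sum_{j\ge v}\Big(\frac{evt}{2n}\Big)^j\le2\sum_{v\ge3}\Big(\frac{e^2t}{2}\Big)^v=o(1).$$

**Parts (b) and (c).** Generate the edges from independent uniform variables, with $uv$ present when $U_{uv}\le p(X_u,X_v)$. The function $\bar p=e^Bp/\Theta_1$ does not depend on the first attributes, and $p\le\bar p\le e^{2B}p$. Call $u$ *hidden* if $U_{uv}>\bar p(X_u,X_v)$ for every $v\ne u$. Given its type, $u$ fails to be hidden with probability at most $e^{2B}d(X_u)$.

Let $F=\{d\le n^{-\delta/2}\}$. In part (b), $\mu(F)\to1$ by Chebyshev's inequality. In part (c), $n\mu(F)\ge n^{\varepsilon_0}$ by Lemma 6. With probability $1-o(1)$, there are $(1+o(1))n\mu(F)$ nodes with type in $F$, and by Markov's inequality almost all of them are hidden. So the number $N$ of hidden nodes is at least $n/2$ in part (b), and at least $n^{\varepsilon_0}/2$ in part (c).

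Condition on the uniform variables, on all attributes other than the first, and on the first attributes of the nodes that are not hidden. This determines the graph, while the first attributes of the hidden nodes remain i.i.d. with law $\mu_1$. Any fixed sign vector disagrees with them in at least $N/(2B)$ places, except with probability $e^{-N/(2B^2)}$. A union bound over the $2k$ signed columns of the estimate proves both parts. ∎

## 8. Proof of Theorem 4

Run lines 1 and 2 of Algorithm 1 with $\theta=1$. As in Section 6, we may assume that the anchor types are good and i.i.d. from $\nu$, and that Lemma 7(a) holds. Fix two nodes with good types $x$ and $y$. By Lemma 7(c), it suffices to estimate $p(x,y)$ for all such pairs.

Define

$$f(z)=\log p(x,y)+\sum_i\Big(\log H_i^{[z]}(x_i,y_i)-\log H_i^{[1]}(x_i,y_i)\Big).$$

By Assumption 3, each $H_i^{[z]}$ and its derivative in $z$ are bounded by $C$ on $\operatorname{Re}z\ge3/4$. Its real part is therefore at least $1/(2B)$ on a half-strip

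$$\mathcal S=\{z:\ \operatorname{Re}z>1-1/C,\ |\operatorname{Im}z|<1/C\}.$$

Thus $f$ is analytic on $\mathcal S$, with $|f|\le C\log n$ and $f(1)=\log p(x,y)$. We estimate $f$ on an interval of large arguments and then extrapolate.

**Step 1: paths of fractional length.** View $P$ as a self-adjoint operator on $L^2(\pi)$. Since $\ell$ is even, $T=P^\ell$ is positive semidefinite with norm one. By (2), its trace $\tau$ lies in $[1,n^\eta]$. Put

$$\psi_x=\sqrt{c_\ell}\,\varphi(x)H_{\ell/2}(x,\cdot),\qquad e_x=\psi_x/\|\psi_x\|.$$

The operator $P|P|^{z-1}$ has kernel $\prod_iH_i^{[z]}$. Since $c_g$ does not depend on $g$, equation (3) gives, for $s>0$,

$$\langle\psi_x,\psi_y\rangle=N_\ell(x,y),\qquad\langle\psi_x,P\psi_y\rangle=N_{\ell+1}(x,y),\qquad\langle\psi_x,T^sP\psi_y\rangle=e^{f(1+\ell+\ell s)}.$$

The density of $\nu$ is $\pi(x)H_\ell(x,x)/\tau$, so $\mathbb E_\nu[e_x\otimes e_x]=T/\tau$. Write $e_a$ for the vector of anchor $a$, and let $\hat T=A^{-1}\sum_ae_a\otimes e_a$. Its expected squared Hilbert–Schmidt distance from $T/\tau$ is at most $1/A$. Hence this distance is at most $A^{-1/4}$ with probability at least $1-A^{-1/2}$. This event does not depend on $x$ or $y$.

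A Lipschitz function of self-adjoint operators is Lipschitz in Hilbert–Schmidt norm, with the same constant (Kittaneh, 1985). For $s\in[2,3]$, it follows that

$$\tau^{-s}\langle e_x,T^sPe_y\rangle=\langle e_x,\hat T^sPe_y\rangle+O(A^{-1/4})=\mathbf u^\top\mathbf G^{s-1}\mathbf v+O(A^{-1/4}),$$

where

$$\mathbf G_{aa'}=\frac{\langle e_a,e_{a'}\rangle}{A},\qquad \mathbf u_a=\frac{\langle e_x,e_a\rangle}{\sqrt A},\qquad \mathbf v_a=\frac{\langle e_a,Pe_y\rangle}{\sqrt A}.$$

The values $L_\ell$ and $L_{\ell+1}$ determine $\mathbf G$, $\mathbf u$ and $\mathbf v$ within $O(n^{-b})$ in Frobenius norm. We project the estimate of $\mathbf G$ onto the positive semidefinite matrices, which does not increase its error. Also $\|\mathbf G\|=1/\tau+O(A^{-1/4})$, which gives an estimate of $\tau$. We therefore know $\langle e_x,T^sPe_y\rangle$ within $n^{O(\eta)}A^{-1/4}$.

This inner product equals

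$$\frac{\prod_iH_i^{[1+\ell+\ell s]}(x_i,y_i)}{\sqrt{H_\ell(x,x)H_\ell(y,y)}}.$$

The contraction used in (2) gives $|\sigma_{ij}|\le1-1/C$, so each factor in the numerator is $1+O(\eta)$. As $k\le B\log n$, the inner product is at least $n^{-O(\eta)}$.

Recall that $\eta$ is exponentially small in $\ell$, while $b=1/(C\ell^2)$. For large $\ell$, we have thus estimated $f$ on $[3\ell+1,4\ell+1]$ with uniform error $\epsilon=n^{-b/10}$.

**Step 2: extrapolation.** Let $\Phi$ map the unit disc conformally onto $\mathcal S$, preserving the real axis, with $\Phi(0)$ the midpoint of this interval. Put $t_0=\Phi^{-1}(1)$. Choose a constant $r>0$ such that $\Phi([-r,r])$ lies in the interval and

$$\vartheta=\frac{|t_0|+r}{1-r}<1.$$

Interpolate the estimates of $f\circ\Phi$ at $N$ equally spaced points of $[-r,r]$, and evaluate the resulting polynomial at $t_0$.

With exact data, Hermite's remainder formula bounds the error by $O(\vartheta^N\log n)$. The Lagrange coefficients at $t_0$ have total absolute value at most $R^N$, for a constant $R=R(r)>1$. The total error is therefore

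$$O(\vartheta^N\log n+R^N\epsilon).$$

Taking $N=\lfloor\log(1/\epsilon)/(2\log R)\rfloor$ makes this at most $n^{-c}$ for some $c>0$. The value obtained is $\log\hat p_{uv}$. ∎
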